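# The capacity of parameter isolation in continual learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter isolation protects old tasks by permanently locking directions of the parameter space. We determine how long this can continue in a single-head network with exactly zero forgetting. Consider a tanh or sigmoid network with $L$ hidden layers of width $m$, and tasks of $m$ examples in dimension $m$. For every fixed $L$, the best isolation algorithm learns $(\log_2 m)^L$ tasks, up to a factor $13+o(1)$. By comparison, Gradient Projection Memory stops after $O(L)$ tasks, and joint training fits $\Omega(m)$. The upper bound holds with unlimited memory and computation. For $0<\alpha<1$, depth $(\alpha+o(1))\log m/\log\log m$ is necessary and sufficient for $m^\alpha$ tasks. At logarithmic depth, or with two ReLU layers, we construct algorithms that never forget and learn a number of examples proportional to the number of parameters.

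## 1 Introduction and motivation

A network trained on a sequence of tasks tends to lose what it learned first. Parameter isolation prevents this by locking some directions after each task and learning in those that remain.

Lanzillotta et al. (2023) gave a common analysis of these methods, in which two algorithms stand at opposite ends. Orthogonal Gradient Descent (OGD) locks one direction per example and output, but its guarantee holds only within a local approximation. Gradient Projection Memory (GPM) has a guarantee at any distance, but each example can lock a direction in every neuron. They also observed that locked directions reduce the capacity left for new tasks.

This leaves a basic question. **Can a method have the guarantee of GPM at the cost of OGD?** More generally, how many tasks can any isolation method learn without forgetting?

The answer depends on depth. The table gives the number of learnable tasks when the width, input dimension and task size all equal $m$.

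| Method | Network | Number of tasks |
|---|---|---|
| Exact GPM | tanh, $L$ hidden layers | at most $2(L+1)$ |
| **Best isolation method** | tanh, fixed $L$ | $\Theta((\log m)^L)$ |
| **Isolation (Theorem 2)** | tanh, $L\approx\log m$ | $\Omega(m)$ |
| **Isolation (Theorem 3)** | ReLU, $L=2$ | $\Omega(m)$ |
| Joint training | tanh, $L=1$ | $\Theta(m)$ |

Section 2 discusses earlier work. Section 3 defines the class of algorithms and states the upper bound. Section 4 gives the matching algorithms. The proofs are in Appendix A.

### 1.1 Preliminaries

The network has input $h^0=x\in\mathbb R^d$, $L$ hidden layers of width $m$, and a scalar output:
$$z^\ell=W^\ell(1,h^{\ell-1}),\qquad h^\ell=\sigma(z^\ell),\qquad f(\theta,x)=z^{L+1}.$$
Here $\theta=(W^1,\dots,W^{L+1})\in\mathbb R^P$ includes the biases. Narrower layers are obtained by fixing weights to zero.

Tasks $\mathcal T_1,\dots,\mathcal T_T$ arrive in order, each with a finite dataset. We number the examples $(x_i,y_i)$ consecutively and write $t(i)$ for the task of example $i$. All tasks share the output, and the network receives no task identifier. Logarithms are to base 2.

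## 2 Related work

**Guarantees for parameter isolation.** OGD is due to Farajtabar et al. (2020) and GPM to Saha et al. (2021). Bennani et al. (2020) analyse OGD in the kernel regime, and Peng et al. (2023) explain why layerwise projection prevents forgetting. Lanzillotta et al. (2023, 2024) distinguish local from global guarantees. For frozen features, capacity is governed by the feature dimension; see, for example, Störk (2026). We allow the features to change and optimise over all choices of protected subspaces.

**Limits of continual learning and memorisation.** Knoblauch et al. (2020) and Chen et al. (2022) prove lower bounds on computation or memory. Our bound restricts neither resource. Without the sequential constraint, one smooth hidden layer of even width $m$ fits $md/2$ generic examples (Madden and Thrampoulidis, 2023). Our constructions borrow two classical ideas: assigning $d$ examples to one hyperplane (Baum, 1988), and Newton interpolation.

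**Cancellation between neurons.** Independence of tanh neurons underlies the identifiability results of Sussmann (1992), Fefferman (1994), and Vlačić and Bölcskei (2021). Lemma 1 is a variant in which the weights also vary.

First-layer cancellations resemble point sets with equal projections, studied by Matoušek et al. (2008) and, in coding theory, by Hair and Sahai (2026). Our gates use the cube construction from that literature. Brakensiek et al. (2026) combine subspace designs with an entropic Brascamp–Lieb inequality, and we use that idea too. The new steps carry such a bound through a nonlinear layer (Lemma 3) and handle features chosen in response to earlier data (Lemma 4).

## 3 The capacity perspective

A *flat* is a nonempty affine subspace of $\mathbb R^P$.

**Definition 1.** An *isolation algorithm* produces flats $A_0\supseteq A_1\supseteq\cdots$. The flat $A_t$ is any measurable, possibly randomised, function of the first $t$ tasks.

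The flat $A_t$ contains the parameters still allowed after task $t$. Freezing weights gives coordinate flats. OGD and GPM give the flat through the current parameters orthogonal to all stored directions. Nesting says that a locked direction stays locked.

**Definition 2.** A run has *null forgetting* if $f(\cdot,x_i)$ is constant on $A_{t(i)}$ for every $i$. It *learns* the tasks if these constants are the labels $y_i$.

Thus old predictions survive every allowed update. For analytic $\sigma$, it is equivalent to require constancy on an arbitrarily small open ball of the flat.

**Assumption 1.** Given the earlier inputs and the flats $A_s$ with $s<t(i)$, the input $x_i$ has a density.

This covers fresh independent samples from any densities, which may differ between tasks.

**Theorem 1 (Limit of parameter isolation).** *Let $\sigma$ be tanh or the logistic sigmoid. Suppose that Assumption 1 holds, that each task has at least $n$ examples, and that*
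$$nT>(d+2n+10m+8)\,(\log 4m)^L .$$
*Then for every isolation algorithm, almost surely, null forgetting implies that all parameters in $A_T$ compute the same function on $\mathbb R^d$.*

At that point no allowed update changes any prediction. The theorem makes no assumption on the weights, which may be tied, zero or arbitrarily large.

To see where the bound comes from, consider a neuron whose response to an old input still varies. If it has a nonzero outgoing weight, its contribution can cancel only against neurons with the same response up to sign. The algorithm may use different cancellations for different inputs. However, a random choice among $m$ signed neurons has at most $\log 2m$ bits of entropy, and this limits the supply of independent cancellation patterns. Each layer therefore multiplies the number of protected inputs by about $\log m$.

## 4 Optimal parameter isolation methods

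### 4.1 Gradient Projection Memory

Exact GPM requires $\Delta W^\ell(1,h^{\ell-1}(x_i))=0$ for all layers and all old inputs. Induction over the layers shows that it has null forgetting.

Let $n=d=m$, let $\sigma$ be analytic, and suppose Assumption 1 holds. If $h^{\ell-1}$ has become a fixed function of $x$, the next two tasks supply at least $m+1$ fresh vectors $(1,h^{\ell-1}(x))$. Almost surely they span all such vectors, after which $z^\ell$ is also fixed. So GPM is exhausted after at most $2(L+1)$ tasks.

### 4.2 Smooth activations

Call a finite stream *$\gamma$-regular* if:

- $|y_i|\le1$ and $\|(1,x_i)\|\le1/\gamma$ for all $i$;
- every matrix whose rows are at most $d+1$ of the vectors $(1,x_i)$ has all singular values at least $\gamma$.

Every finite stream with inputs in general position and labels in $[-1,1]$ is $\gamma$-regular for some $\gamma>0$.

**Theorem 2 (Isolation with smooth gates).** *Let $\sigma$ be real-analytic on $\mathbb R$ and not a polynomial. Let $k\ge2$ and $\gamma>0$. Using at most $3\cdot2^k k^{L-\ell}$ neurons in layer $\ell$, an isolation algorithm learns every $\gamma$-regular stream of at most $dk^L$ examples. It does so even if the examples arrive one at a time.*

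The algorithm gives each block of $d$ examples an affine function that vanishes on the block. This function switches off everything learned later. The switches are groups of neurons with tied weights.

For $k=2$, the widths are $m,m/2,m/4,\dots$ with $m=6\cdot2^L$, and the algorithm learns $dm/6$ examples. If $d\ge m$, this is a constant fraction of the parameter count. That order is optimal even for joint training, since a locally Lipschitz image of $\mathbb R^P$ has measure zero in dimension greater than $P$. After the initial weight ties, the algorithm locks two directions per example and two more per block. This answers the opening question positively for deep networks.

### 4.3 ReLU activations

Because a ReLU unit is exactly constant on a half-line, less depth is needed.

**Theorem 3 (Isolation with ReLU gates).** *For every $\gamma>0$, a ReLU network with two hidden layers of width $m$ admits an isolation algorithm that learns every $\gamma$-regular stream of at most $d\lfloor m/5\rfloor$ examples, one at a time.*

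### 4.4 The capacity law

Let $d=m$ and give each task $m$ examples. Draw the inputs independently from a density, and the labels independently and uniformly from $[-1,1]$. Let $T^\star(m,L)$ be the largest number of tasks that some isolation algorithm learns with probability at least $1/2$.

**Corollary 1 (Capacity of parameter isolation).** *For tanh and sigmoid networks, as $m\to\infty$:*

1. *For every fixed $L$,*
$$(1-o(1))(\log m)^L\le T^\star(m,L)\le(13+o(1))(\log m)^L.$$
2. *For every fixed $\alpha\in(0,1)$, the least depth with $T^\star(m,L)\ge m^\alpha$ is*
$$(\alpha+o(1))\frac{\log m}{\log\log m}.$$

## 5 Conclusion

In tanh and sigmoid networks, exact parameter isolation gains a factor of about $\log m$ in capacity from each layer. GPM is far below this limit, and at fixed depth the limit is far below joint training. Sufficient depth, or ReLU gating, closes the gap.

The upper bound concerns exact preservation, a shared output and permanently locked directions. It does not cover approximate forgetting or masks selected by a task identifier. The constructions may use very large weights, and we make no claim about their generalisation.

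## Appendix A: Proofs

### A.1 Notation and formalism

Vector spaces are over $\mathbb Q$ unless stated otherwise. A finite family $(V_i)$ of subspaces, with repetitions allowed, is a *$D$-design* if
$$\sum_i\dim(Y\cap V_i)\le D\dim Y$$
for every finite-dimensional subspace $Y$. This is a form of the subspace designs of Guruswami and Xing (2013).

Given a chain $0=Y_{-1}\subseteq Y_0\subseteq\dots\subseteq Y_p=Y$, write $\operatorname{gr}_sV$ for the image of $Y_s\cap V$ in $\operatorname{gr}_sY=Y_s/Y_{s-1}$. Then
$$\dim(Y\cap V)=\sum_s\dim\operatorname{gr}_sV. \tag{1}$$

Two functions are *clones* on a set if they are identically equal or identically opposite there. We use four published results.

**(F1) Ax (1971).** Let $g_1,\dots,g_r$ be real-analytic on $\mathbb R^k$ and $\mathbb Q$-linearly independent modulo constants. Then $\mathbb R(g_1,\dots,g_r,e^{g_1},\dots,e^{g_r})$ has transcendence degree over $\mathbb R$ at least $r$ plus the generic rank of the Jacobian of $g$.

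**(F2) Sussmann (1992).** If $\varphi_1,\dots,\varphi_r$ are nonconstant affine functions and no two are clones, then $1,\tanh\varphi_1,\dots,\tanh\varphi_r$ are linearly independent over $\mathbb R$.

**(F3) Lewis (1978).** Let $Y\subseteq\mathbb R^S$ be a real subspace of dimension $r$, with $S$ finite. There are weights $w_j\ge0$ of sum $r$, positive exactly on the coordinates where $Y$ is not identically zero, with the following property. Every basis $v^1,\dots,v^r$ of $Y$ that is orthonormal for $\langle v,v'\rangle=\sum_{w_j>0}v_jv'_j/w_j$ satisfies $\sum_a(v_j^a)^2=w_j^2$ for all $j$.

**(F4) Wilkie (1996), Pillay (1988).** The structure $(\mathbb R,+,\cdot,<,\exp)$ is o-minimal. For a finite set $C$ of reals, call $x\in\mathbb R^d$ *generic over $C$* if it lies in no $C$-definable set with empty interior. There are countably many such sets, and each has measure zero.

Real tuples $a$ have an integer dimension $\operatorname{rk}(a/C)$, between zero and the length of $a$. It is nonincreasing in $C$, equals the length exactly when $a$ is generic, and satisfies
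$$\operatorname{rk}(a/C)+\operatorname{rk}(b/C,a)=\operatorname{rk}(b/C)+\operatorname{rk}(a/C,b).$$
In particular, a $C$-definable analytic function on $\mathbb R^d$ that vanishes at a point generic over $C$ vanishes identically.

### A.2 Four lemmas

**Lemma 1 (Independence).** *Let $\sigma=\tanh$, let $A$ be a flat, and let $X$ be $\mathbb R^d$ or a single input. Let $z_j$, $j\in S$, be hidden preactivations that are nonconstant on $A\times X$, no two being clones there. If $p_0$ and the $p_j$ are polynomials with*
$$p_0+\sum_{j\in S}p_j\tanh z_j=0\quad\text{on }A\times X,$$
*then all these polynomials vanish on $A\times X$.*

*Proof.* We may assume $S\ne\emptyset$. Let $s=(s_1,\dots,s_k)$ be affine coordinates on $A\times X$. Consider the additive group generated by these coordinates and all hidden preactivations, modulo constants. It is finitely generated and torsion-free. Choose integer combinations $g_1,\dots,g_r$ of the generators that represent a basis.

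Every hidden preactivation has the form $\alpha\cdot g+\beta$ with $\alpha\in\mathbb Z^r$ and $\beta\in\mathbb R$. Its tanh therefore lies in $\mathbb R(e^g)$. By the network equations, all preactivations lie in $\mathbb R(s,e^g)$, and hence so do the $g_i$.

The Jacobian of $g$ has rank $k$. By (F1), the $k+r$ functions $s,e^g$ are algebraically independent. Writing $z_j=\alpha_j\cdot g+\beta_j$, we may thus replace $g$ by a free variable $\xi$:
$$p_0(s)+\sum_jp_j(s)\tanh(\alpha_j\cdot\xi+\beta_j)=0\qquad\text{for all }s,\xi.$$
Apply (F2) for each $s$. ∎

The next lemma is an abstract form of the discrete Brascamp–Lieb inequality of Christ et al. (2013).

**Lemma 2.** *Let $(V_i)$ be a $D$-design in a finite-dimensional space $\mathcal V$. Let $\chi$ be a monotone function on subspaces, taking finitely many values, with $\chi(0)=0$. Suppose it is supermodular:*
$$\chi(Y+Z)+\chi(Y\cap Z)\ge\chi(Y)+\chi(Z).$$
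*Then $\sum_i\chi(V_i)\le D\chi(\mathcal V)$.*

*Proof.* Build a chain $0=Y_0\subsetneq\dots\subsetneq Y_p=\mathcal V$ by choosing each $Y_a$ to maximise
$$c_a=\frac{\chi(Y_a)-\chi(Y_{a-1})}{\dim Y_a-\dim Y_{a-1}}.$$
Maximality and monotonicity give $c_1\ge\dots\ge c_p\ge c_{p+1}:=0$. For any subspace $V$,
$$\begin{aligned}\chi(V\cap Y_a)-\chi(V\cap Y_{a-1})&\le\chi\big((V\cap Y_a)+Y_{a-1}\big)-\chi(Y_{a-1})\\&\le c_a\big(\dim(V\cap Y_a)-\dim(V\cap Y_{a-1})\big).\end{aligned}$$
Hence $\chi(V)\le\sum_a(c_a-c_{a+1})\dim(V\cap Y_a)$. Summing over $V=V_i$ gives at most $D\sum_a(c_a-c_{a+1})\dim Y_a=D\chi(\mathcal V)$. ∎

For a finitely supported random vector $X$, the lemma applies to the conditional entropy $\chi(V)=H(X\mid X\bmod V)$. Indeed, $X\bmod Y$ and $X\bmod Z$ together determine $X\bmod(Y\cap Z)$, and each determines $X\bmod(Y+Z)$. So supermodularity of $\chi$ follows from submodularity of entropy.

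**Lemma 3 (One logarithm per layer).** *Let $(V_i)$ be a $D$-design in a finite-dimensional space. Let $q_j$, $j\in S$, be at most $m$ vectors in that space, with the $2|S|$ vectors $\pm q_j$ distinct.*

*For each $i$, partition $S$ into an exceptional set $B_i$ and some groups. Suppose there are signs $\varepsilon_{ij}$ with $\varepsilon_{ij}q_j-\varepsilon_{ik}q_k\in V_i$ whenever $j,k$ share a group. Suppose also that each $j$ belongs to at most $D'$ of the sets $B_i$.*

*Then for every vector space $\mathcal E$, the spaces*
$$Z_i=\Big\{v\in\mathcal E^S:\ \sum_{j\in K}\varepsilon_{ij}v_j=0\text{ for every group }K\text{ of partition }i\Big\}$$
*form a $(D\log2m+D')$-design.*

*Proof.* First consider the same equations in $\mathbb R^S$, with real dimensions. Let $Y\subseteq\mathbb R^S$ have dimension $r\ge1$, with weights $w_j$ from (F3). Let $X$ take each of the values $q_j$ and $-q_j$ with probability $w_j/(2r)$.

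Fix $i$ and choose a basis of $Y\cap Z_i$ that is orthonormal for the inner product in (F3). Let $b_j$ be the vector of $j$-th coordinates of this basis. Extending the basis to $Y$ shows that $\|b_j\|\le w_j$. Therefore
$$\dim_{\mathbb R}(Y\cap Z_i)=\sum_{w_j>0}\frac{\|b_j\|^2}{w_j}\le\sum_j\|b_j\|.$$
Within each group, $\sum_j\varepsilon_{ij}b_j=0$. Use the triangle inequality to bound the vector at an index of largest weight by the others. This gives
$$\dim_{\mathbb R}(Y\cap Z_i)\le w(B_i)+2\sum_K\Big(w(K)-\max_{j\in K}w_j\Big).$$

The value $X\bmod V_i$ is constant on each cell $\{\varepsilon_{ij}q_j:j\in K\}$ and on its negative. Any distribution with largest atom $p$ has entropy at least $2(1-p)$. For $p\le1/2$ this follows from $H\ge\log(1/p)$, and for $p\ge1/2$ from concavity of binary entropy. Applying it within each cell gives
$$\dim_{\mathbb R}(Y\cap Z_i)\le w(B_i)+r\,H(X\mid X\bmod V_i).$$
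By Lemma 2, the sum over $i$ is at most $rD'+rD\,H(X)\le r(D'+D\log2m)$.

Taking real spans proves the statement for $\mathcal E=\mathbb Q$. For a general finite-dimensional $Y\subseteq\mathcal E^S$, choose an ordered basis for the span of all its entries. Filter $Y$ by the last basis element used. Each graded piece embeds in $\mathbb Q^S$ by taking the coefficient of that element, and this preserves the defining equations of $Z_i$. Conclude with (1). ∎

**Lemma 4 (Online bound).** *Let $\dim Y=q\ge1$, let $M\ge2$, and let $R_1,R_2,\dots$ be finitely many subspaces of $Y$. Let $\kappa_0,\kappa_1,\dots$ be subadditive functions on subspaces of $Y$, with $\kappa_i(0)=0$ and $1\le\kappa_i(Z)\le M\dim Z$ for $Z\ne0$. Suppose that for all $i$ and $Z$,*
$$\kappa_{i-1}(Z)-\kappa_i(Z)\ge\frac1M\,\kappa_{i-1}(Z\cap R_i). \tag{2}$$
*Then $\sum_i\dim R_i\le2Mq\lceil\log(Mq)\rceil$.*

*Proof.* Put $p=\lceil\log(Mq)\rceil$ and $\mu_a=2^a/q$ for $0\le a\le p$. Define
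$$\psi_i(a)=\min_{Z\subseteq Y}\Big(\frac{\kappa_i(Z)}{\mu_a}+q-\dim Z\Big)\in[0,q].$$
We assume here that the $\kappa_i$ are integer-valued, as they are in our application, so that the minimum is attained. In general, use near-minimisers and pass to the limit.

Fix $i$, and write $\kappa=\kappa_{i-1}$ and $R=R_i$. Choose a minimiser $Z_a$ for $\psi_{i-1}(a)$. We can take $Z_0=0$, because $\kappa\ge1$ on nonzero spaces. We can take $Z_p=Y$, because $\mu_p\ge M$ and $\kappa(Y)\le\kappa(Z)+M(q-\dim Z)$.

Compare $Z_{a-1}$ with the competitor $Z_{a-1}+(Z_a\cap R)$. Minimality and subadditivity give
$$\frac{\kappa(Z_a\cap R)}{\mu_{a-1}}\ge\dim\big(Z_{a-1}+(Z_a\cap R)\big)-\dim Z_{a-1}\ge\dim(Z_a\cap R)-\dim(Z_{a-1}\cap R).$$
The right side telescopes to $\dim R$. Using $Z_a$ as a competitor for $\psi_i(a)$ and applying (2), we get
$$\sum_{a=1}^p\big(\psi_{i-1}(a)-\psi_i(a)\big)\ge\sum_{a=1}^p\frac{\kappa(Z_a\cap R)}{M\mu_a}\ge\frac{\dim R_i}{2M}.$$
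The sum of the left side over $i$ is at most $pq$. ∎

### A.3 Theorem 1

The sigmoid equals $(1+\tanh(z/2))/2$. An invertible linear change of parameters therefore reduces that case to tanh. Keep exactly $n$ examples from each task, and put $\lambda=\log4m\ge2$. For a rational vector $u$, write $z^\ell_u=u\cdot z^\ell$.

#### Step 1. Normalising the run

Encode each flat by the coefficients of the orthogonal projection onto it. Let $C_i$ contain the codes of the $A_s$ with $s<t(i)$, and the coordinates of all earlier inputs. By Assumption 1 and (F4), almost surely every $x_i$ is generic over $C_i$. Fix such a run with null forgetting. The rest of the proof is deterministic.

Let $\mathbf c$ list the values of those hidden preactivations that are constant on $A_T\times\mathbb R^d$. It has at most $mL$ entries. Put $\mathbb K=\mathbb Q(\mathbf c,\tanh\mathbf c)$. Let $\Lambda$ be the smallest flat that contains $A_T$ and is defined by equations over $\mathbb K$. It is definable over $\mathbf c$.

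For every hidden layer $\ell$, rational $u$ and $c\in\mathbb K$, we claim that
$$z^\ell_u\equiv c\text{ on }A_T\times\mathbb R^d\quad\Longrightarrow\quad z^\ell_u\equiv c\text{ on }\Lambda\times\mathbb R^d. \tag{3}$$
For $\ell=1$, the hypothesis is a system of affine equations in $\theta$ over $\mathbb K$, so it holds on $\Lambda$.

For $\ell>1$, induction shows that layer $\ell-1$ has the same constant neurons and clones on both sets. Merge the clones and absorb the constants into the bias. On $\Lambda\times\mathbb R^d$, this writes $z_u^\ell-c$ as a combination of $1$ and the remaining activations. The coefficients are affine functions of $\theta$ over $\mathbb K$. By Lemma 1 they vanish on $A_T$, and hence on $\Lambda$. This proves (3).

Replace every $A_s$ by $A_s\cap\Lambda$, and add $\mathbf c$ to every $C_i$. This preserves nesting, null forgetting and $A_T$. The new flats with $s<t(i)$ are definable over the new $C_i$.

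If $x_i$ loses genericity, then (F4) gives $\operatorname{rk}(\mathbf c/C_i,x_i)<\operatorname{rk}(\mathbf c/C_i)$ for the original $C_i$. Since $C_{i+1}$ contains $C_i$ and $x_i$, this happens at most $mL$ times. Discard those examples and renumber.

At least $nT-mL$ examples remain, with at most $n$ per task. Each $x_i$ is generic over $C_i$. In particular, all their coordinates are algebraically independent over $\mathbb Q$.

#### Step 2. The induction statement and the first layer

For each layer, define the following spaces of rational vectors:
$$\begin{aligned}F_s^\ell&=\{u:\ z_u^\ell(\cdot,x)\text{ is constant on }A_s\text{ for every }x\},\\U_i^\ell&=\{u:\ z_u^\ell(\cdot,x_i)\text{ is constant on }A_{t(i)}\}.\end{aligned}$$
The first space consists of the combinations frozen by time $s$. Set
$$D_1=d+m,\qquad D_{\ell+1}=\lambda(D_\ell+n+4m+4).$$

**Claim $(\ell)$.** *For every $s\le T$, the images modulo $F_s^\ell$ of the spaces $U_i^\ell$ with $t(i)\le s$ form a $D_\ell$-design.*

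We prove this for $1\le\ell\le L+1$, starting with $\ell=1$. Denote the images by $\bar U_i$, and assume the quotient space is nonzero. Choose a subspace $Y\ne0$ maximising
$$D=\frac{\sum_i\dim(Y\cap\bar U_i)}{\dim Y}.$$
Put $R_i=Y\cap\bar U_i$ and $q=\dim Y$. Then $(R_i)$ is a $D$-design in $Y$.

A finite-dimensional real space is not a countable union of proper subspaces. So some direction of $A_s$ has a first-layer block $\Delta$ for which $u\mapsto u^\top\Delta$ is injective on $\mathbb Q^m/F_s^1$. Let $\rho(Z)$ be the real dimension of the span of the image of $Z$, and put $r=\rho(Y)\ge1$.

The function $\dim Z-\rho(Z)$ satisfies the hypotheses of Lemma 2. Since $\sum_i\dim R_i=Dq$, that lemma gives
$$\sum_i\rho(R_i)\ge Dr.$$

Take a basis of $Y$. Its images are described by $r$ of them, which lie in $\mathbb R^{d+1}$, and by $(q-r)r$ real coefficients expressing the others. These numbers generate a field of transcendence degree at most
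$$r(d+1)+(q-r)r\le r(d+m).$$
The vector $(1,x_i)$ is orthogonal to the image of $R_i$. Thus $x_i$ satisfies $\rho(R_i)$ independent affine equations over this field. Algebraic independence of the inputs forces $\sum_i\rho(R_i)\le r(d+m)$. Hence $D\le d+m$, proving Claim $(1)$.

In Steps 3–6, assume Claim $(\ell)$ for some $\ell\le L$, and write $D=D_\ell$. Symbols without a layer index refer to layer $\ell$.

#### Step 3. Combinations that vanish on an example

Define
$$N=\{u:z_u\equiv0\text{ on }A_T\times\mathbb R^d\},\qquad V_i=\{u:z_u(\cdot,x_i)\equiv0\text{ on }A_{t(i)}\}.$$
By (3), using any $A_s$ in the definition gives the same $N$. In particular, $N\subseteq F_0$ and $N\subseteq V_i\subseteq U_i$.

We show that **$(V_i/N)$ is a $(D+n)$-design.** Given $Y\subseteq\mathbb Q^m/N$, use the chain $Y_s=Y\cap(F_s/N)$ for $0\le s\le T$, with $Y_{T+1}=Y$. Fix $s$ and split the examples into three cases.

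- If $t(i)>s$ and $u\in F_s\cap V_i$, then $z_u$ on $A_s$ is a $C_i$-definable analytic function of $x$ alone. It vanishes at $x_i$, so $u\in N$. These examples contribute nothing to the $s$-th piece.
- The examples with $t(i)=s$ contribute at most $n\dim\operatorname{gr}_sY$.
- For $t(i)<s$, embed $\operatorname{gr}_sY$ in $\mathbb Q^m/F_{s-1}$. Since $V_i\subseteq U_i$, Claim $(\ell)$ at time $s-1$ bounds their total contribution by $D\dim\operatorname{gr}_sY$.

Summing with (1) proves the assertion.

#### Step 4. Expanding the next layer

It suffices to prove Claim $(\ell+1)$ at time $T$. Truncating the run preserves genericity, property (3) and Claim $(\ell)$, so earlier times follow in the same way.

Let $S$ contain one representative of each clone class of nonconstant layer-$\ell$ neurons on $A_T\times\mathbb R^d$. Put $h_0=1$. By (3), on $A_0\times\mathbb R^d$ we can write
$$z_u^{\ell+1}=\sum_{j\in S\cup\{0\}}a_j(u)\,h_j, \tag{4}$$
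where $a_j(u)$ is an affine function of $\theta$ that depends $\mathbb Q$-linearly on $u$.

For $j\in S$, let $\tau_j$ be the first $s$ with $e_j\in F_s$, or $T+1$ if there is none. Set $\tau_0=0$. When $\tau_j\le T$, write $h_j(x)$ for the frozen function. By Lemma 1, these frozen functions are linearly independent over $\mathbb R$.

Fix $\theta^*\in A_T$, and define affine functions on $A_T$ by
$$\phi_j(u)=\begin{cases}a_j(u)&\text{if }\tau_j=T+1,\\a_j(u)-a_j(u)(\theta^*)&\text{if }\tau_j\le T.\end{cases}$$
If $\phi_j(u)=0$ whenever $\tau_j=T+1$, then for $\theta\in A_T$,
$$z_u^{\ell+1}(\theta,x)-z_u^{\ell+1}(\theta^*,x)=\sum_{\tau_j\le T}\phi_j(u)(\theta)\,h_j(x). \tag{5}$$

The common kernel of the $\phi_j$ is exactly $F_T^{\ell+1}$. One inclusion follows from (5). For the other, let $u\in F_T^{\ell+1}$. Choose $x$ so that the neurons $j\in S$ with $\tau_j=T+1$ are nonconstant on $A_T\times\{x\}$, with no two being clones. By analyticity, almost every $x$ works. Lemma 1 gives $\phi_j(u)=0$ for these neurons. Then (5) and linear independence give $\phi_j(u)=0$ for the rest.

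Now fix a nonzero subspace $Y$ of the quotient by $F_T^{\ell+1}$. Let $\bar U_i$ be the image of $U_i^{\ell+1}$ in that quotient. Use the chain
$$Y_s=\{u\in Y:\phi_j(u)=0\text{ whenever }\tau_j>s\},\qquad -1\le s\le T+1.$$
With $R_i=Y_{t(i)-1}\cap\bar U_i$, equation (1) gives
$$\sum_i\dim(Y\cap\bar U_i)\le\sum_i\dim R_i+n\dim Y+\sum_s\sum_{i:\,t(i)<s}\dim\operatorname{gr}_s\bar U_i. \tag{6}$$
The middle term covers the pieces with $s=t(i)$. We bound the last term and then the first.

#### Step 5. Neurons not yet frozen

Fix $2\le s\le T+1$, and let $S_s=\{j\in S:\tau_j=s\}$. For $t(i)<s$, set
$$B_i=\{j\in S_s:e_j\in U_i+F_{s-1}\}.$$
For $j\in S_s$, the vector $e_j$ is nonzero modulo $F_{s-1}$. So Claim $(\ell)$ shows that $j$ lies in at most $D$ of the sets $B_i$.

Every $j\in S_s\setminus B_i$ is nonconstant on $A_{t(i)}\times\{x_i\}$. Let $K\subseteq S$ be its clone class on that set. Choose signs so that the functions $\varepsilon_{ik}z_k$, $k\in K$, agree there. Then
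$$\varepsilon_{ij}e_j-\varepsilon_{ik}e_k\in V_i\subseteq U_i\qquad(k\in K).$$
Consequently, $K$ contains no member of $B_i$ and no $k$ with $\tau_k<s$, since either would put $j$ in $B_i$. The groups $K\cap S_s$ therefore partition $S_s\setminus B_i$.

Let $u\in U_i^{\ell+1}$ represent an element of $Y_s$. Apply Lemma 1 to (4) on $A_{t(i)}\times\{x_i\}$. It gives
$$\sum_{k\in K}\varepsilon_{ik}a_k(u)=0\quad\text{on }A_{t(i)}.$$
If $s\le T$, the terms with $\tau_k>s$ are constant on $A_T$, and we subtract the value at $\theta^*$. If $s=T+1$, there are no such terms. In both cases,
$$\sum_{k\in K\cap S_s}\varepsilon_{ik}\phi_k(u)=0.$$

The map $(\phi_k)_{k\in S_s}$ is injective on $\operatorname{gr}_sY$. Apply Lemma 3 with $q_j=e_j\bmod N$, the design from Step 3, and $\mathcal E$ the space of affine functions on $A_T$. The vectors $\pm q_j$ are distinct by the choice of $S$. We obtain
$$\sum_{i:\,t(i)<s}\dim\operatorname{gr}_s\bar U_i\le\big((D+n)\log2m+D\big)\dim\operatorname{gr}_sY. \tag{7}$$

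#### Step 6. Neurons already frozen

We track the dimension removed by each fresh input. Levi et al. (2025) use a related method for a fixed polynomial feature map.

Put $M=m+1$ and $\mathcal H=\mathbb R^{S\cup\{0\}}$. Define $\eta_i(x)\in\mathcal H$ to have coordinate $h_j(x)$ when $\tau_j<t(i)$, and zero otherwise. This function is analytic and $C_i$-definable. Its values span all the coordinates with $\tau_j<t(i)$.

In the real space $Y\otimes_{\mathbb Q}\mathcal H$, take real spans to define
$$E_0=\sum_{s,j:\ \tau_j>s}Y_s\otimes e_j,\qquad E_i=E_{i-1}+R_i\otimes\eta_i(x_i).$$
Let $\kappa_i(Z)$ be the real dimension of the image of $Z\otimes\mathcal H$ modulo $E_i$. It is integer-valued, subadditive and at most $M\dim Z$.

The linear map $u\otimes e_j\mapsto\phi_j(u)$ annihilates $E_0$ by definition. It annihilates each $R_i\otimes\eta_i(x_i)$ by (5). Every nonzero $u\in Y$ has some $\phi_j(u)\ne0$. Thus $\kappa_i(Z)\ge1$ for $Z\ne0$.

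To check (2), let $c(x)$ be the real dimension of $(Z\cap R_i)\otimes\eta_i(x)$ modulo $E_{i-1}$. By the definition of $E_i$,
$$\kappa_{i-1}(Z)-\kappa_i(Z)\ge c(x_i).$$
In a rational basis of $Y$, the minors that determine $c(x)$ are $C_i$-definable analytic functions. The rational subspaces and index sets involved may depend on later tasks. This causes no difficulty, because every rational subspace and every index set is definable without parameters. Genericity of $x_i$ therefore gives $c(x_i)=\max_xc(x)$.

At most $M$ values of $\eta_i$ span the coordinates with $\tau_j<t(i)$. For every other coordinate, $R_i\otimes e_j\subseteq E_0$. Hence $\kappa_{i-1}(Z\cap R_i)\le Mc(x_i)$, which proves (2).

Since $\dim Y\le m$ and $\lceil\log(m(m+1))\rceil\le2\lambda$, Lemma 4 yields
$$\sum_i\dim R_i\le4(m+1)\lambda\dim Y. \tag{8}$$

#### Step 7. Conclusion

Substituting (7) and (8) in (6) gives the design constant
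$$4(m+1)\lambda+n+(D+n)\log2m+D=\lambda(D+n+4m+4)=D_{\ell+1}.$$
This completes the induction. As $\lambda\ge2$, the recursion gives
$$D_{L+1}\le(d+2n+9m+8)\lambda^L.$$

The output layer is one-dimensional, and null forgetting says that $U_i^{L+1}=\mathbb Q$ for every $i$. If $A_T$ computes two different functions, then $F_T^{L+1}=0$. Claim $(L+1)$ then gives $nT-mL\le D_{L+1}$. Since $L\le\lambda^L$, this contradicts the hypothesis of the theorem. ∎

### A.4 Theorem 2

**Gates.** Each derivative of $\sigma$ has countably many zeros. Choose $c$ with $\sigma^{(r)}(c)\ne0$ for $1\le r\le k$, and define
$$\begin{aligned}p_r(v_1,\dots,v_r)&=\sum_{J\subseteq\{1,\dots,r\}}(-1)^{r-|J|}\,\sigma\Big(c+\sum_{j\in J}v_j\Big)\\&=\int_0^{v_1}\!\!\cdots\int_0^{v_r}\sigma^{(r)}(c+s_1+\dots+s_r)\,ds_r\cdots ds_1.\end{aligned}$$
This gate uses $2^r$ neurons. It vanishes whenever one argument is zero, whatever the other arguments are.

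By the integral formula, there are $\mu>0$ and $0<\rho\le1$ such that, on $[-\rho,\rho]^r$:

- $|p_r(v)|\ge\mu\prod_j|v_j|$;
- $p_r$ changes sign with its last argument when the others are nonzero;
- $|p_k(v)|\le\rho$ in the case $r=k$.

The last property uses $k\ge2$.

**Network.** Take a complete $k$-ary tree of height $L$. Each leaf holds two affine functions $G,\Psi$ of $x$, with free coefficients. A node of height $\ell$, with children $1,\dots,k$, computes
$$G=p_k(G_1,\dots,G_k),\qquad \Psi=\sum_{r=1}^k\beta_{\ell,r}\,p_r(G_1,\dots,G_{r-1},\Psi_r). \tag{9}$$
The positive constants $\beta_{\ell,r}$ are chosen below. The network output is $\Psi$ at the root.

Each node uses fewer than $3\cdot2^k$ neurons, and there are $k^{L-\ell}$ nodes of height $\ell$. All weights above the first layer are fixed. The first-layer weights are affine functions of the leaf coefficients. These parameters therefore form a flat $A_0$, and consistent affine constraints on the leaf coefficients give subflats.

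**Algorithm.** Assign the examples to leaves from left to right, with $d$ per leaf. For a new example $(x,y)$, impose
$$G(x)=0,\qquad\Psi(x)=y'$$
at the current leaf, where $y'\in[-1,1]$ is chosen below. Regularity makes these constraints consistent.

After its $d$-th example, *complete* the leaf. Fix $G$ to a solution whose coefficient vector has norm $\rho\gamma$, and fix $\Psi$ to the solution of least norm. Call a node complete when all its leaves are complete.

**Constants.** At every later input, regularity shows that a complete leaf satisfies
$$g_0:=\rho\gamma^2\le|G(x)|\le\rho,\qquad|\Psi(x)|\le b_0:=\sqrt d/\gamma^2.$$
Inductively, let $\Pi_\ell$ bound all the $|p_r|$ on $[-\rho,\rho]^{r-1}\times[-b_{\ell-1},b_{\ell-1}]$. Set
$$\beta_{\ell,r}=\frac{1+\Pi_\ell\sum_{r'<r}\beta_{\ell,r'}}{\mu\rho\,g_{\ell-1}^{\,r-1}},\qquad g_\ell=\mu g_{\ell-1}^k,\qquad b_\ell=\Pi_\ell\sum_r\beta_{\ell,r}.$$
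These constants do not depend on the stream. At later inputs, a complete node of height $\ell$ satisfies $g_\ell\le|G|\le\rho$ and $|\Psi|\le b_\ell$.

**Correctness.** The constraint $G(x)=0$ at the current leaf forces $G(x)=0$ at all its ancestors, throughout the new flat. Consider an ancestor whose $r$-th child contains the current leaf.

In (9), the terms after the $r$-th vanish at $x$. The earlier terms involve only complete children. Their sum is a known number of absolute value at most $\Pi_\ell\sum_{r'<r}\beta_{\ell,r'}$.

As $\Psi_r(x)$ ranges over $[-\rho,\rho]$, the $r$-th term covers the symmetric interval of radius $1+\Pi_\ell\sum_{r'<r}\beta_{\ell,r'}$. So any target in $[-1,1]$ at this ancestor is achieved by a target in $[-1,1]$ at its child.

Descending from the target $y$ at the root gives $y'$. We then have $f(\theta,x)=y$ on the entire new flat, and therefore on all later flats. ∎

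### A.5 Theorem 3

Write $v_+=\max(v,0)$, and define
$$\operatorname{hat}(v)=(v+1)_+-2v_++(v-1)_+,\qquad\operatorname{clip}(v)=(v+1)_+-(v-1)_+-1.$$
Thus $\operatorname{hat}(v)=(1-|v|)_+$, and clip truncates to $[-1,1]$.

For each block $b\le B=\lfloor m/5\rfloor$, take free affine functions $G_b,\Psi_b$. Set
$$s_b=1-\operatorname{hat}(G_b)+\sum_{a<b}\operatorname{hat}(G_a),$$
$$f=\sum_{b=1}^B\Big[(\operatorname{clip}\Psi_b-s_b)_+-(-\operatorname{clip}\Psi_b-s_b)_+\Big].$$
This uses $5B$ neurons in the first layer and $2B$ in the second. As before, the parameters form a flat.

Assign $d$ consecutive examples to each block. For an example $(x,y)$ in block $b$, impose $G_b(x)=0$ and $\Psi_b(x)=y$. When the block is full, fix $G_b$ to a solution with coefficient norm $1/\gamma$. Regularity gives $|G_b|\ge1$ at all later inputs.

At an input of block $b$, we therefore have $s_b=0$ and $s_a=1$ for $a<b$. For $a>b$ we have $s_a\ge\operatorname{hat}(G_b)=1$, whatever the free coefficients are. Only the $b$-th term of $f$ survives, and it equals $y$. ∎

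### A.6 Corollary 1

If $T-1>(13+8/m)(\log4m)^L$, Theorem 1 shows that, almost surely, a run with null forgetting computes a single function on $A_{T-1}$. That function almost surely fails to fit the independent labels of task $T$. Hence
$$T^\star(m,L)\le1+(13+8/m)(\log4m)^L.$$
This gives the upper bound in part 1 and the lower bound on depth in part 2.

A finite random stream is $\gamma$-regular with probability tending to one as $\gamma\to0$. Thus Theorem 2 gives $T^\star(m,L)\ge k^L$ whenever $k\ge2$ and $3\cdot2^kk^{L-1}\le m$.

For part 1, take $k=\lfloor\log m-L\log\log m\rfloor$. The required width is at most $3m/\log m$, and $k^L=(1-o(1))(\log m)^L$.

For part 2, take $k=\lfloor\frac{1-\alpha}{2}\log m\rfloor$, and let $L$ be least with $k^L\ge m^\alpha$. The required width is at most $3m^{(1+\alpha)/2}$, which is below $m$ for large $m$. Finally, $L=(\alpha+o(1))\log m/\log\log m$. ∎
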